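\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\operatorname{Cost}}

\title{A Globally Convergent Variant of Neural Optimal Transport\\ for Kernel-Parameterized Maps and Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximin objective of Neural Optimal Transport has fake solutions, and its gradient dynamics can settle on non-optimal maps. We add a vanishing reward for correlation between the output and the input noise, and a one-sided curvature penalty on the potential. We take maps and potentials in Sobolev-type kernel spaces and use explicit schedules, weight decay and norm clipping. We prove that the last iterate of single-loop stochastic gradient descent-ascent then converges almost surely, from every initialization, to a canonical stochastic optimal transport map of the \emph{unregularized} problem. This holds for all compactly supported distributions and all smooth convex barycentric costs, including the strong and weak quadratic costs. The errors in the target marginal and in the cost decay polynomially, uniformly over distributions on fixed balls.
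\end{abstract}

\section{Introduction}

Neural Optimal Transport (NOT) \citep{not} learns a transport plan between distributions $\PP$ and $\QQ$ from unpaired samples. It represents the plan by a map $T(x,z)$ with a noise input $z$ and trains this map against a potential $f$. Its authors left two questions open. The first is to understand the \textbf{saddle points} of the objective, since some of them are not optimal transport (OT) maps \citep[\S6]{not}. The second is to make the \textbf{training converge}, since it sometimes oscillates or diverges \citep[Appendix E]{not}.

For the weak quadratic cost, the first difficulty arises precisely in the case that the method was designed for: when the optimal plan is stochastic, its conditional mean is a fake solution \citep{knot}. The known remedies change the cost or, for strong costs, smooth the source. They describe exact solutions of a maximin problem and do not show that training finds one.

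\textbf{Contributions.} We give a variant of NOT which overcomes both difficulties and whose limit solves the original transport problem. The distributions may be arbitrary with compact support. The cost is a smooth convex function of the conditional mean plus a second moment term, which covers the costs used in the experiments of \citep{not}. The models are linear in their parameters, as are radial basis function networks.
\begin{enumerate}
\item A term $-\eps\langle z,T(x,z)\rangle$, which we call the \emph{noise tilt}, removes exact and approximate fake solutions. As $\eps\to0$, it selects one stochastic OT map $T^*$ (\S\ref{sec-tilt}).
\item With the tilt, a curvature penalty, weight decay and norm clipping, simultaneous stochastic gradient steps converge to $T^*$ almost surely in $L^2$ (Theorem \ref{thm-main}). There is no inner loop, no averaging and no condition on the initialization. On $\R^D$, the expected errors in the marginal and the cost after $n$ steps are $O(n^{-1/(620D+1240)})$. No method can make the marginal error decay faster than $n^{-1/D}$ in the worst case.
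\item If the map also outputs finitely many features of the target point, the convergence extends to a uniformly dense class of continuous convex weak costs (\S\ref{sec-general}).
\item Without the tilt, our algorithm can collapse from every initialization. Without any of our modifications, every matching between two finite datasets attracts the gradient flow locally (\S\ref{sec-examples}).
\end{enumerate}

\textbf{Notations.} The sets $\mathcal X\subset\R^K$ and $\mathcal Y\subset\R^D$ are the closed unit balls, $\PP\in\mathcal P(\mathcal X)$ and $\QQ\in\mathcal P(\mathcal Y)$. Other compact supports reduce to these by scaling. The noise distribution is $\bS=\mathcal N(0,I_D)$. We write $\E$ for the integral over $(x,z)\sim\PP\times\bS$, and $L^2$ for the corresponding space of $\R^D$-valued maps. We write $\mathbf E$ for the expectation over a training run. The conditional mean of a map is $m_T(x)=\int T(x,z)\,d\bS(z)$. The centered ball of radius $r$ in $\R^D$ is $B_r$. Constants hidden in $\lesssim$ depend only on the dimensions, the cost and the model spaces. In particular, they do not depend on $\PP$, $\QQ$, $\eps$ or the initialization.

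\section{Preliminaries}

\textbf{Weak OT.} For a cost $C:\mathcal X\times\mathcal P(\R^D)\to\R$, the weak OT problem \citep{gozlan17} is
\[
\Cost(\PP,\QQ)=\inf_{\pi\in\Pi(\PP,\QQ)}\int C\big(x,\pi(\cdot|x)\big)\,d\PP(x).
\]
For a map $T$ we put $\Cost(T)=\int C(x,T(x,\cdot)_\#\bS)\,d\PP(x)$. The \emph{law} of $T$ is $T_\#(\PP\times\bS)$. A \emph{stochastic OT map} is a map with law $\QQ$ and cost $\Cost(\PP,\QQ)$.

\textbf{Barycentric costs.} Except in \S\ref{sec-general}, we consider
\begin{equation}\label{cost}
C(x,\mu)=\Theta\Big(x,\int y\,d\mu(y)\Big)+\frac a2\int|y|^2d\mu(y),\qquad a>0,
\end{equation}
where $\Theta(x,m)$ is continuous, is convex and differentiable in $m$, and satisfies
\begin{equation}\label{smooth}
|\nabla_m\Theta(x,0)|\le L,\qquad|\nabla_m\Theta(x,m)-\nabla_m\Theta(x',m')|\le L\big(|x-x'|+|m-m'|\big).
\end{equation}
The last term of \eqref{cost} contributes the same amount to every plan. Hence a cost with $a=0$ is covered by choosing any $a>0$. The $\gamma$-weak quadratic cost $\int\frac12|x-y|^2d\mu(y)-\frac\gamma2\operatorname{Var}(\mu)$, $\gamma\in[0,1]$, has
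\[
\Theta(x,m)=\tfrac12|x|^2-\langle x,m\rangle+\tfrac\gamma2|m|^2,\qquad a=1-\gamma .
\]
The case $\gamma=0$ is the strong quadratic cost.

\textbf{The maximin objective.} We use the family
\begin{equation}\label{L}
\cL_\eps(f,T)=\Cost(T)-\eps\,\E\langle z,T\rangle-\E f(T)+\int f\,d\QQ .
\end{equation}
NOT solves $\sup_f\inf_T\cL_0(f,T)$. A \emph{fake solution} minimizes $\cL_0(f^*,\cdot)$ for an optimal potential $f^*$ but is not a stochastic OT map. Put
\[
J_\eps(T)=\E\,\Theta\big(x,m_T(x)\big)-\eps\,\E\langle z,T\rangle,\qquad v_f(y)=\tfrac a2|y|^2-f(y).
\]
Then $\cL_\eps(f,T)=J_\eps(T)+\E v_f(T)+\int f\,d\QQ$, and $J_\eps$ is convex and differentiable on $L^2$. We call $f$ \emph{admissible} if $v_f$ is convex. In this case $\cL_\eps(f,\cdot)$ is convex. The slope of a convex function is monotone along each line, which gives
\begin{equation}\label{lip}
f\text{ is admissible and vanishes outside }B_r\quad\Longrightarrow\quad\operatorname{Lip}(f)\le2ar,\quad\|f\|_\infty\le2ar^2 .
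\end{equation}

\textbf{Two classical theorems.} Let $U$ have a density and a finite second moment, and let $\nu\in\mathcal P(\mathcal Y)$. By Brenier's theorem \citep{brenier}, there is a convex $\phi$ with $\nabla\phi(U)\sim\nu$, and $(U,\nabla\phi(U))$ is the only coupling of the two laws which maximizes the expected inner product. For a plan $\pi$, we may apply this to $\bS$ and $\pi(\cdot|x)$. The optimal couplings depend measurably on $x$ \citep[Corollary 5.22]{villani}, so we obtain a measurable map $T^\pi(x,z)$ which represents $\pi$.

Let $\rho,\nu$ have finite first moments, and suppose that $\int g\,d\rho\le\int g\,d\nu$ for all convex Lipschitz $g$. By Strassen's theorem \citep{strassen}, there are $Y'\sim\rho$ and $Y\sim\nu$ such that $Y'$ is the conditional expectation of $Y$ given $Y'$.

\section{Related Work}

Maximin solvers for \textbf{strong costs} were developed in \citep{makkuva,rout,fan}. These works bound the error of a map by duality gaps, under convexity assumptions on the potential. Whether training makes the gaps small is a separate question. The degeneracy of the potential near an optimal map is studied in \citep{selitskiy}.

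\textbf{Fake solutions} for the weak quadratic cost are characterized in \citep{knot}. That work removes them by passing to strictly convex kernel costs, which in general have different optimal plans. For the strong cost, \citep{choi} smooth the source and prove that the exact optimal plans converge weakly along a subsequence as the smoothing vanishes. This approach is developed further in \citep{chu}, with map recovery guarantees and a choice of the noise level, and in \citep{hilbert} for Hilbert spaces.

\textbf{Convergence results} are available for methods which optimize the potentials only and evaluate the conjugate by a formula or an inner solver \citep{genevay,park}. With two trained players, convergence may fail even under favorable assumptions. For example, mean-field Langevin descent-ascent can oscillate \citep{mourrat}. We know of no earlier proof that a single-loop maximin solver recovers an exact stochastic OT map for weak costs and arbitrary compactly supported distributions.

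\section{A Convergent Algorithm for Learning OT Plans}

\subsection{Reformulation with a Noise Tilt}\label{sec-tilt}

Admissible potentials can enforce only a relaxation of the marginal constraint. It is given by the set
\[
\cK=\Big\{T\in L^2:\ \E g(T)\le\int g\,d\QQ\ \text{ for all convex Lipschitz }g\Big\}.
\]
This set is closed and convex, and it contains all maps with law $\QQ$. Taking $g=(|y|-1)_+$ shows that $|T|\le1$ on $\cK$, so $\cK$ is weakly compact. We repeatedly use the following fact: a nonempty convex set of maps which all have law $\QQ$ is a single point, because it lies on a sphere in $L^2$. Throughout, $0<\eps\le1$.

\begin{lemma}[The tilt makes the relaxation exact]\label{lem-exact}
The functional $J_\eps$ has a unique minimizer $T_\eps$ on $\cK$. It has law $\QQ$ and is of the form
\[
T_\eps(x,z)=\nabla\phi(U),\qquad U=u(x)+\eps z .
\]
Here $\phi$ is convex and $1$-Lipschitz with $\phi(0)=0$. The function $u:\R^K\to B_{2L}$ satisfies $\operatorname{Lip}(u)\lesssim1/\eps$, and $-U$ is the $L^2$ gradient of $J_\eps$ at $T_\eps$.
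\end{lemma}

\begin{proof}
A minimizer $T$ exists by weak compactness. Put $u(x)=-\nabla_m\Theta(x,m_T(x))$, so that $|u|\le2L$. The gradient of $J_\eps$ at $T$ is $-U$, so $T$ maximizes $\E\langle U,\cdot\rangle$ on $\cK$. The vector $U$ has a positive density. Let $\phi$ be a Brenier potential with $\nabla\phi(U)\sim\QQ$. It is finite and $1$-Lipschitz, and we normalize $\phi(0)=0$.

The conjugate $\phi^*$ is an increasing limit of nonnegative convex Lipschitz functions. Thus $\E\phi^*(T)\le\int\phi^*d\QQ$, and
\[
\E\langle U,T\rangle\le\E\phi(U)+\E\phi^*(T)\le\E\phi(U)+\int\phi^*d\QQ=\E\langle U,\nabla\phi(U)\rangle .
\]
Since $\nabla\phi(U)\in\cK$, equality holds. The equality case of the Fenchel inequality gives $T=\nabla\phi(U)$. Hence every minimizer has law $\QQ$, and the minimizer is unique.

We have $m_T(x)=\Psi(u(x))$, where $\Psi(u)=\int\nabla\phi(u+\eps z)\,d\bS(z)$. The $L^1$ distance between the densities of $\mathcal N(u,\eps^2I)$ and $\mathcal N(u',\eps^2I)$ is at most $|u-u'|/\eps$. So $\Psi$ is a $1/\eps$-Lipschitz gradient of a convex function and is therefore $\eps$-cocoercive. For two points in a set of full $\PP$-measure, let $\Delta x,\Delta u,\Delta m$ be the increments of $x,u,m_T$. Cocoercivity, the convexity of $\Theta$ and \eqref{smooth} give
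\[
\eps|\Delta m|^2\le\langle\Delta u,\Delta m\rangle\le L|\Delta x||\Delta m| .
\]
Thus $|\Delta u|\le L(1+L/\eps)|\Delta x|$. We extend $u$ to $\R^K$ by Kirszbraun's theorem and project its values onto $B_{2L}$.
\end{proof}

\begin{lemma}[The canonical stochastic OT map]\label{lem-canon}
Exactly one stochastic OT map $T^*$ maximizes $\E\langle z,T\rangle$ among all stochastic OT maps. It minimizes $J_0$ on $\cK$. Moreover, $T_\eps\to T^*$ in $L^2$ as $\eps\to0$, and
\begin{equation}\label{bias}
0\le\Cost(T_\eps)-\Cost(\PP,\QQ)=J_0(T_\eps)-J_0(T^*)\le2\sqrt D\,\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the set of minimizers of $J_0$ on $\cK$. It is nonempty, convex and weakly compact. Let $T$ be any maximizer of $\E\langle z,\cdot\rangle$ on $\mathcal O$. By Strassen's theorem, on an enlarged probability space there is $Y\sim\QQ$ with $\E[Y|x,z]=T(x,z)$. Let $\pi$ be the law of $(x,Y)$. The map $T^\pi$ has law $\QQ$ and the same conditional mean as $T$, so $T^\pi\in\mathcal O$. Therefore
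\[
\E\langle z,T^\pi\rangle\le\E\langle z,T\rangle=\E\langle z,Y\rangle\le\E\langle z,T^\pi\rangle .
\]
The last step is Brenier's theorem conditionally on $x$. Its uniqueness statement gives $Y=T^\pi(x,z)$. Hence $T=T^\pi$ has law $\QQ$. The maximizers form a convex set, so there is only one, which we denote by $T^*$.

Every plan is represented by a map in $\cK$. On maps with law $\QQ$, the functionals $\Cost$ and $J_0$ differ by a constant. Since $\mathcal O$ contains such a map, the stochastic OT maps are exactly the elements of $\mathcal O$ with law $\QQ$. This proves the first two claims.

The inequality $J_\eps(T_\eps)\le J_\eps(T^*)$ gives
\[
0\le J_0(T_\eps)-J_0(T^*)\le\eps\,\E\langle z,T_\eps-T^*\rangle\le2\sqrt D\,\eps .
\]
This is \eqref{bias}. It also shows that each weak limit point $T$ of $T_\eps$ lies in $\mathcal O$ and has $\E\langle z,T\rangle\ge\E\langle z,T^*\rangle$. Thus $T_\eps\to T^*$ weakly. All these maps have the same norm, so the convergence is strong.
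\end{proof}

The function $\phi$ may have kinks. The noise makes them harmless on average. At points where $\phi$ is differentiable, define
\[
\omega_h(u)=\sup_{|k|\le h}\big[\phi(u+k)-\phi(u)-\langle\nabla\phi(u),k\rangle\big].
\]

\begin{lemma}[Average smoothness]\label{lem-osc}
For all $h>0$ we have $\E\,\omega_h(U)\le D^2h^2/\eps$. If $|k|\le h/2$, then $|\nabla\phi(u+k)-\nabla\phi(u)|\le2\omega_h(u)/h$ whenever both gradients exist.
\end{lemma}

\begin{proof}
The expression in brackets is convex and nonnegative in $k$, and is at most $\omega_h(u)$ on $B_h$. This bounds its gradient on $B_{h/2}$ by $2\omega_h(u)/h$. Next, $B_h$ lies in the convex hull of the points $\pm k_i$, where $k_i=h\sqrt D\,e_i$. Bounding the maximum by the sum over these points, we get
\[
\omega_h(u)\le\sum_{i=1}^D\big[g_i(u)-g_i(u-k_i)\big],\qquad g_i(u)=\phi(u+k_i)-\phi(u).
\]
We have $|g_i|\le|k_i|$, and the densities of $U$ and $U-k_i$ are within $|k_i|/\eps$ in $L^1$. So each summand has expectation at most $Dh^2/\eps$.
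\end{proof}

We now rule out approximate fake solutions. Put $M=2L+2$ and $r_0=1+2M/a$.

\begin{lemma}[An error bound without regularity]\label{lem-error}
There is an admissible potential $f_\eps$, vanishing outside $B_{r_0}$, such that for all $T\in L^2$,
\[
\|T-T_\eps\|_{L^2}^2\lesssim\eps^{-3}\big[\cL_\eps(f_\eps,T)-\cL_\eps(f_\eps,T_\eps)\big]_++\eps^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi(y)=\sup_{|u|\le M}[\langle u,y\rangle-\phi(u)]$. Then $0\le\psi\le\phi^*$ and $\psi(y)\le M(|y|+1)$. Define $f_\eps$ by
\[
v_{f_\eps}(y)=v(y)=\max\big\{\psi(y)+\tfrac a2,\ \tfrac a2|y|^2\big\}.
\]
This function is convex. It equals $\psi+\frac a2$ on $B_1$ and $\frac a2|y|^2$ outside $B_{r_0}$. In particular,
\[
v(T_\eps)\le\phi^*(T_\eps)+\tfrac a2=\langle U,T_\eps\rangle-\phi(U)+\tfrac a2 .
\]
Together with $J_\eps(T)-J_\eps(T_\eps)\ge-\E\langle U,T-T_\eps\rangle$, this yields
\begin{equation}\label{gap}
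\cL_\eps(f_\eps,T)-\cL_\eps(f_\eps,T_\eps)\ge\E\,\Gamma,\qquad\Gamma=v(T)-\tfrac a2+\phi(U)-\langle U,T\rangle .
\end{equation}

Write $\Delta=|T-T_\eps|$ and $h=\eps^3$. From $v(y)\ge\frac a2|y|^2$, $\phi(U)\ge-|U|$ and $|T_\eps|\le1$, we get a constant $c_0$ such that
\begin{equation}\label{far}
\tfrac a8\Delta^2\le\Gamma+c_0(1+|U|^2).
\end{equation}
On the event $A=\{|z|\le1/\eps\}$ we have $|U|\le M-1$. For $|k|\le1$ we may then use $U+k$ in the definition of $\psi$, which gives $\Gamma\ge\langle k,T\rangle-\phi(U+k)+\phi(U)$. Take first $k=0$, and then $k$ of length $h$ in the direction of $T-T_\eps$. We obtain
\begin{equation}\label{near}
\Gamma\ge0\quad\text{and}\quad h\Delta\le\Gamma+\omega_h(U)\qquad\text{on }A.
\end{equation}
On $A$, inequality \eqref{far} gives $\Delta^2\lesssim\Gamma$ once $\Delta$ exceeds a fixed constant. Hence $\Delta^2\lesssim\Gamma+\Delta$ on $A$. Using \eqref{near} on $A$ and \eqref{far} on its complement, we find
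\[
h\Delta^2\lesssim\Gamma+\omega_h(U)+c_0(1+|U|^2)1_{A^c}.
\]
The second term has expectation at most $D^2\eps^5$ by Lemma \ref{lem-osc}. The third has expectation $\lesssim\eps^5$ by the Gaussian tail bound. It remains to apply \eqref{gap}.
\end{proof}

\subsection{Optimization Procedure}\label{sec-alg}

\textbf{Models.} Fix an even integer $s\ge K+D+4$ and put $B=B_{r_0+2}$. Maps and potentials belong to separable Hilbert spaces $\cT$ and $\cF$. We assume that all $f\in\cF$ vanish outside $B$ and that there are continuous embeddings
\begin{equation}\label{spaces}
H^s(\R^{K+D};\R^D)\subset\cT\subset C_b(\R^{K+D};\R^D),\qquad H^s_0(B_{r_0+1})\subset\cF\subset C_b^{s/2}(\R^D).
\end{equation}
For example, one may use the Mat\'ern kernels whose spaces are the Sobolev spaces $H^s$, and multiply the potentials by a smooth cutoff. The models are then radial basis function networks, and each gradient step adds a bounded number of neurons (kernel functions or their second derivatives). Multiplying a kernel by a constant preserves \eqref{spaces}, so any fixed ratio of the two learning rates is allowed.

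\textbf{Curvature penalty.} We do not project onto admissible potentials. Instead, we use the convex penalty
\[
\cR_\eps(f)=\frac1{|B|}\int_B\big[\lambda_{\max}(\nabla^2f(\xi))-a(1-\eps^5)\big]_+d\xi .
\]
With weight decay, the full objective is
\begin{equation}\label{M}
\cM(f,T)=\cL_\eps(f,T)-\kappa\cR_\eps(f)+\tfrac\delta2\|T\|_{\cT}^2-\tfrac\delta2\|f\|_{\cF}^2 .
\end{equation}

\textbf{Schedule.} One number $\ell\ge1$ determines these parameters, the clipping radius $R$ and the learning rate $\eta$:
\begin{equation}\label{schedule}
\eps=\ell^{-1/s},\qquad\delta=\ell^{-16},\qquad R=\ell^{9},\qquad\kappa=\ell^{77},\qquad\eta=\ell^{-190}.
\end{equation}
At step $n$ we take $\ell_n=n^{1/310}$ and write $\eps_n,\delta_n$ and so on. The noise batch size is $b_n=\lceil n^{1/4}\rceil$. If $\nabla_m\Theta$ is affine in $m$, as for the quadratic costs, we may take $b_n=1$.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
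\textbf{Algorithm 1: Tilted NOT.} Start from any $(T_0,f_0)\in\cT\times\cF$. For $n=1,2,\dots$, let $(T,f)=(T_{n-1},f_{n-1})$ and do the following.
\begin{enumerate}
\item Sample independently $x\sim\PP$, $y\sim\QQ$, $\xi\sim\text{Uniform}(B)$ and $z,z_1,\dots,z_{b_n}\sim\bS$. Put $\hat y=T(x,z)$ and $\hat m=b_n^{-1}\sum_iT(x,z_i)$.
\item Let $g^T\in\cT$ represent the linear functional
\[
T'\mapsto\big\langle\nabla_m\Theta(x,\hat m)+a\hat y-\nabla f(\hat y)-\eps_nz,\ T'(x,z)\big\rangle .
\]
\item If $\lambda_{\max}(\nabla^2f(\xi))>a(1-\eps_n^5)$, let $e$ be a unit eigenvector for this eigenvalue, chosen measurably. Otherwise let $e=0$. Let $g^f\in\cF$ represent
\[
f'\mapsto f'(\hat y)-f'(y)+\kappa_n\langle e,\nabla^2f'(\xi)e\rangle .
\]
\item Let $T_n$ and $f_n$ be the projections of $T-\eta_n(g^T+\delta_nT)$ and $f-\eta_n(g^f+\delta_nf)$ onto the centered balls of radius $R_n$ in $\cT$ and $\cF$.
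\end{enumerate}}}

\subsection{Relation to Prior Works}

\textbf{The tilt.} For the strong quadratic cost, the tilt has the same effect as the source smoothing of \citep{choi}. Representing a conditional law by a Brenier map of the noise is the idea of vector quantile regression \citep{vqr}. Maximizing the correlation with Gaussian noise under a constraint on conditional means defines stretched Brownian motion \citep{sbm}. Its combinations with barycentric costs appear in \citep{fundamental,guo}, and the convex order relaxation appears in \citep{gozlan17,gj}. Lemmas \ref{lem-exact} and \ref{lem-canon} adapt these ideas. What matters for training is that the tilt is \emph{linear in $T$}. It therefore removes fake solutions and keeps the inner problem convex.

\textbf{The other ingredients.} Convex potentials are used in \citep{makkuva}, and one-sided stochastic penalties on potentials in \citep{petzka}. Lemmas \ref{lem-osc} and \ref{lem-error} are in the spirit of the Fenchel--Young inequality with a remainder \citep{carlier} and of the integrated bounds on singularities of convex functions in \citep{cdm}. Slowly vanishing weight decay is a standard tool for monotone games \citep{koshal}. That theory does not apply directly here, because the iterates need not be admissible and the limiting problem need not have a solution in $\cT\times\cF$.

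\subsection{Global Convergence}

In the next three lemmas, the parameters are given by \eqref{schedule} for one sufficiently large $\ell$. How large does not depend on $\PP$ or $\QQ$. We write $w=(T,f)$ and $\|w\|^2=\|T\|_\cT^2+\|f\|_\cF^2$.

\begin{lemma}[The penalty detects every loss of convexity]\label{lem-pen}
If $\|f\|_\cF\le R$ and $f$ is not admissible, then $\kappa\cR_\eps(f)\gtrsim R^2/\eps$.
\end{lemma}

\begin{proof}
Let $\Lambda=\max_y\lambda_{\max}(\nabla^2f(y))>a$. Replacing $f$ by $af/\Lambda$ increases neither the norm nor the penalty. So we may assume that $f$ is admissible and that $\lambda_{\max}(\nabla^2f(y_0))=a$ at some point $y_0$. By \eqref{lip}, $\|f\|_\infty\lesssim1$. The Landau--Kolmogorov interpolation inequality and \eqref{spaces} give
\[
\|\nabla^3f\|_\infty\lesssim\|f\|_\infty^{1-6/s}\,\|\nabla^{s/2}f\|_\infty^{6/s}\lesssim R^{6/s}=\eps^{-54}.
\]
Hence $\lambda_{\max}(\nabla^2f)\ge a(1-\eps^5/2)$ on a ball around $y_0$ of radius $\gtrsim\eps^{59}$. This ball lies in $B$, since the Hessian vanishes outside $B$. Thus $\cR_\eps(f)\gtrsim\eps^{5+59D}\ge\eps^{59s-1}$, where we used $D\le s-5$. Finally, $\kappa\eps^{59s}=R^2$.
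\end{proof}

The admissible potentials form a closed convex subset of $\cF$. For $f$ in this subset, $\cM$ is continuous and strongly convex in $T$. It is also continuous and strongly concave in $f$. So the game restricted to admissible potentials has a unique saddle point $w^\circ=(T^\circ,f^\circ)$ \citep[Chapter VI]{et}. In particular,
\begin{equation}\label{saddle}
\cM(f,T^\circ)\le\cM(f^\circ,T)\qquad\text{for all }T\in\cT\text{ and all admissible }f\in\cF .
\end{equation}

\begin{lemma}[The saddle point is close to the tilted map]\label{lem-ref}
We have $\|w^\circ\|\le R/2$, $\kappa\cR_\eps(f^\circ)\lesssim1$ and $\|T^\circ-T_\eps\|_{L^2}\lesssim\eps$.
\end{lemma}

\begin{proof}
Inequality \eqref{saddle} with $T=0$ and $f=0$ gives
\[
\tfrac\delta2\|w^\circ\|^2+\kappa\cR_\eps(f^\circ)\le\cL_\eps(f^\circ,0)-\cL_\eps(0,T^\circ)\lesssim1 .
\]
Here we used \eqref{lip} for the first term, and $a>0$ together with $\Theta(x,m)\ge\Theta(x,0)-L|m|$ for the second. Since $\delta^{-1/2}=R/\ell$, the first two claims follow. For the third, we construct a competitor for each player. Let $\varrho_r$ be a standard symmetric mollifier of radius $r$.

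\emph{The potential.} Put $\hat f=(1-\eps^5)\,f_\eps*\varrho_{\eps^5}$. Mollification preserves convexity, so $\nabla^2\hat f\preceq a(1-\eps^5)I$. Thus $\hat f$ is admissible and $\cR_\eps(\hat f)=0$. By \eqref{lip} and \eqref{spaces}, we have $\|\hat f-f_\eps\|_\infty\lesssim\eps^5$ and $\|\hat f\|_\cF^2\lesssim\eps^{-10s}$. As $\delta=\eps^{16s}$, there is a constant $c_1$ with
\begin{equation}\label{lower}
\cM(\hat f,T^\circ)\ge\cL_\eps(f_\eps,T^\circ)-c_1\eps^5 .
\end{equation}

\emph{The map.} The formula of Lemma \ref{lem-exact} defines $T_\eps(x,z)$ for all $x\in\R^K$ and almost all $z$. Put
\[
\hat T=\big(T_\eps\,1_{\{|x|\le2,\ |z|\le1+1/\eps\}}\big)*\varrho_{\eps^7},
\]
with the convolution taken in $(x,z)$. Then $|\hat T|\le1$ and $\|\hat T\|_\cT^2\lesssim\eps^{-14s-D}$. Hence $\delta\|\hat T\|_\cT^2\lesssim\eps^s\le\eps^5$. Since $\operatorname{Lip}(u)\lesssim1/\eps$, moving $(x,z)$ by at most $\eps^7$ moves $U$ by at most $h/2$, where $h$ is a constant multiple of $\eps^6$. By Lemma \ref{lem-osc}, $|\hat T-T_\eps|\le2\omega_h(U)/h$ almost surely on $\{|z|\le1/\eps\}$. The same lemma and the Gaussian tail bound give
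\[
\E\big[(1+\eps|z|)\,|\hat T-T_\eps|\big]\lesssim h/\eps+\eps^5\lesssim\eps^5 .
\]
On the unit ball, $\Theta(x,\cdot)$ and $v_{f^\circ}$ have Lipschitz constants $\lesssim1$, by \eqref{smooth} and \eqref{lip}. Therefore, for a constant $c_2$,
\begin{equation}\label{upper}
\cM(f^\circ,\hat T)\le\cL_\eps(f^\circ,T_\eps)+c_2\eps^5=\cL_\eps(f_\eps,T_\eps)+c_2\eps^5 .
\end{equation}
The equality holds because $T_\eps$ has law $\QQ$.

By \eqref{saddle}, \eqref{lower} and \eqref{upper}, we have $\cL_\eps(f_\eps,T^\circ)-\cL_\eps(f_\eps,T_\eps)\le(c_1+c_2)\eps^5$. Lemma \ref{lem-error} completes the proof.
\end{proof}

The game is not convex in $T$ when $f$ is not admissible. Nevertheless, the mean update points towards $w^\circ$ on the whole region visited by the algorithm. To state this, define
\begin{equation}\label{drift}
\begin{split}
\mathcal E(w)={}&\big\langle\nabla_T\cL_\eps(f,T),T-T^\circ\big\rangle_\cT+\cL_\eps(f^\circ,T)-\cL_\eps(f,T)\\
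&+\kappa\big(\cR_\eps(f)-\cR_\eps(f^\circ)\big)+\delta\langle w,w-w^\circ\rangle .
\end{split}
\end{equation}

\begin{lemma}[A global restoring force]\label{lem-drift}
If $\|T\|_\cT\le R$ and $\|f\|_\cF\le R$, then $\mathcal E(w)\ge\frac\delta2\|w-w^\circ\|^2$.
\end{lemma}

\begin{proof}
Suppose that $f$ is admissible. By convexity, the first term of \eqref{drift} is at least $\cL_\eps(f,T)-\cL_\eps(f,T^\circ)$. Also, $2\langle w,w-w^\circ\rangle=\|w\|^2-\|w^\circ\|^2+\|w-w^\circ\|^2$. Thus
\[
\mathcal E(w)\ge\cM(f^\circ,T)-\cM(f,T^\circ)+\tfrac\delta2\|w-w^\circ\|^2,
\]
and the claim follows from \eqref{saddle}.

Suppose that $f$ is not admissible. By \eqref{smooth} and \eqref{spaces}, both $\|\nabla_T\cL_\eps(f,T)\|_\cT$ and $|\cL_\eps(f^\circ,T)-\cL_\eps(f,T)|$ are $\lesssim R$. With Lemma \ref{lem-ref}, all terms of \eqref{drift} other than $\kappa\cR_\eps(f)$ are $\lesssim R^2$ in absolute value. By Lemma \ref{lem-pen}, for large $\ell$ we get $\mathcal E(w)\ge4R^2\ge\frac\delta2\|w-w^\circ\|^2$.
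\end{proof}

\begin{theorem}[Global convergence to a stochastic OT map]\label{thm-main}
Let the cost satisfy \eqref{cost} and \eqref{smooth}, and let the models be as in \S\ref{sec-alg}. For all $\PP\in\mathcal P(\mathcal X)$, all $\QQ\in\mathcal P(\mathcal Y)$ and every initialization, the iterates of Algorithm 1 satisfy
\[
\|T_n-T^*\|_{L^2}\to0\quad\text{almost surely},
\]
where $T^*$ is the stochastic OT map of Lemma \ref{lem-canon}. For all $n\ge1$,
\begin{equation}\label{rate}
\mathbf E\,\mathbb W_2\big((T_n)_\#(\PP\times\bS),\QQ\big)+\mathbf E\,\big|\Cost(T_n)-\Cost(\PP,\QQ)\big|\lesssim n^{-1/(310s)} .
\end{equation}
If $\Theta(x,\cdot)$ is $\gamma$-strongly convex for some $\gamma>0$ and all $x$, then also $\mathbf E\|m_{T_n}-m_{T^*}\|^2_{L^2}\lesssim n^{-1/(310s)}$.
\end{theorem}

\begin{proof}
Because of the clipping, the estimates hold for any bounded range of $n$. Fix a large $n$. Parameters without an index, the saddle point $w^\circ$ and the function $\mathcal E$ refer to step $n$. Put $N=\lceil\ell^{207}\rceil$ and consider the steps $n-N<j\le n$. Since $n=\ell^{310}$, each parameter in \eqref{schedule} at step $j$ differs from its value at step $n$ by a relative error $\lesssim\ell^{-103}$. In particular, $\eta\le\eta_j\le2\eta$ and $R/2\le R_j\le R$. Both components of $w_{j-1}$ have norm at most $R$.

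\emph{One step.} Let $G_j=(g^T,g^f)+\delta_jw_{j-1}$ be the update direction at step $j$. By \eqref{spaces}, $\|G_j\|\lesssim\kappa(1+|z|)$, where $z$ is the noise drawn at that step. We estimate the conditional mean of $\langle G_j,w_{j-1}-w^\circ\rangle$ given the past.

Replacing $\hat m$ by the exact conditional mean changes it by $\lesssim R^2/\sqrt{b_j}\lesssim\ell^{-17}$. If $\nabla_m\Theta$ is affine in $m$, there is no change for any batch size. The penalty part of $g^f$ is a subgradient of the sampled convex penalty. So after this replacement, the conditional mean is at least the expression \eqref{drift} at $w_{j-1}$, with the same $w^\circ$ but with the parameters of step $j$. Passing to the parameters of step $n$ changes that expression by $\lesssim\ell^{-103}\kappa R=\ell^{-17}$. By Lemma \ref{lem-drift}, for a constant $c_3$,
\[
\langle G_j,w_{j-1}-w^\circ\rangle\ge\tfrac\delta2\|w_{j-1}-w^\circ\|^2-c_3\ell^{-17}-\zeta_j .
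\]
Here $\zeta_j$ is the conditional mean of the left-hand side minus its value. These are martingale differences. Writing $\|\cdot\|_p$ for the $L^p$ norm over training runs, we have $\|\zeta_j\|_p\lesssim_p\kappa R$ for every $p\ge2$.

Put $d_j=\|w_j-w^\circ\|^2$. Clipping does not increase the distance to $w^\circ$, because $\|w^\circ\|\le R/2\le R_j$. Hence
\[
d_j\le(1-\eta\delta)\,d_{j-1}+4c_3\eta\ell^{-17}+2\eta_j\zeta_j+4\eta^2\|G_j\|^2 .
\]

\emph{The last $N$ steps.} We iterate this inequality, starting from $d_{n-N}\le8R^2$. We apply the inequalities of Burkholder and Minkowski to the weighted sum of the $\zeta_j$, and use $\sum_{i\ge0}(1-\eta\delta)^i=1/(\eta\delta)$. This gives
\begin{equation}\label{track}
\|d_n\|_p\lesssim_pR^2e^{-\eta\delta N}+\frac{\ell^{-17}}\delta+\kappa R\sqrt{\frac\eta\delta}+\frac{\eta\kappa^2}\delta
\le\ell^{18}e^{-\ell}+2\ell^{-1}+\ell^{-20}\lesssim\ell^{-1}.
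\end{equation}

\emph{Conclusion.} By \eqref{spaces} and Lemma \ref{lem-ref},
\[
\|T_n-T_{\eps_n}\|_{L^2}^2\lesssim d_n+\eps_n^2 .
\]
Since $\eps_n^2\ge\ell_n^{-1/3}$, estimate \eqref{track} bounds the probability of $d_n>\eps_n^2$ by a constant times $\ell_n^{-2p/3}$. This is summable in $n$ for $p=1000$. By the Borel--Cantelli lemma, $\|T_n-T_{\eps_n}\|_{L^2}\to0$ almost surely. Lemma \ref{lem-canon} then gives $T_n\to T^*$.

We also have $\mathbf E\|T_n-T_{\eps_n}\|^2_{L^2}\lesssim\eps_n^2$. The map $T_{\eps_n}$ has law $\QQ$, which bounds the first term of \eqref{rate}. By \eqref{smooth},
\[
|\Cost(T)-\Cost(T_\eps)|\lesssim\|T-T_\eps\|_{L^2}+\|T-T_\eps\|_{L^2}^2,
\]
so \eqref{bias} bounds the second term. Finally, $T^*$ minimizes $J_0$ on the convex set $\cK$. Under strong convexity this gives $\frac\gamma2\|m_{T_\eps}-m_{T^*}\|_{L^2}^2\le J_0(T_\eps)-J_0(T^*)\lesssim\eps$, and the last claim follows.
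\end{proof}

For $K=D$ we may take $s=2D+4$, which gives the exponent stated in the introduction. After $n$ steps the algorithm has seen $n$ samples from $\QQ$. No estimator based on $n$ samples has worst-case expected $\mathbb W_2$ error of smaller order than $n^{-1/D}$ on the ball \citep{singh}. So the exponent for the marginal error is optimal up to an absolute factor.

\subsection{General Weak Costs}\label{sec-general}

We call $C$ a \emph{feature cost} if $C(x,\mu)=\Theta(x,\int\Phi\,d\mu)$ for a continuous $\Phi:\mathcal Y\to\R^k$ and a function $\Theta$ as in \eqref{cost} and \eqref{smooth}. Examples are all polynomial strong costs, the perceptual costs $|\varphi(x)-\varphi(y)|^2$ with a Lipschitz feature extractor $\varphi$, and their $\gamma$-weak versions.

To treat such a cost, let $\iota(y)=(y,\Phi(y))/\beta$, with $\beta$ so large that $|\iota|\le1$. We run Algorithm 1 in dimension $D+k$ with the target $\iota_\#\QQ$, any $a>0$, and the function $(x,m)\mapsto\Theta(x,\beta m'')$, where $m''$ consists of the last $k$ coordinates of $m$. The output $\widetilde T_n$ is $\beta$ times the first $D$ coordinates of $T_n$.

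\begin{corollary}[A dense class of costs]
For every feature cost, $\widetilde T_n$ converges almost surely in $L^2$ to a stochastic OT map from $\PP$ to $\QQ$, with noise in $\R^{D+k}$. Let $C$ be any cost which is convex in $\mu$ and continuous on $\mathcal X\times\mathcal P(\mathcal Y)$ for the weak topology, and let $\tau>0$. Then there is a feature cost uniformly within $2\tau$ of $C$. The corresponding limit map has law exactly $\QQ$ and is $4\tau$-optimal for $C$.
\end{corollary}

\begin{proof}
The map $\iota$ is injective. It therefore identifies $\Pi(\PP,\QQ)$ with $\Pi(\PP,\iota_\#\QQ)$, and the two costs agree up to an additive constant. The limit in Theorem \ref{thm-main} takes values in $\iota(\mathcal Y)$, which proves the first claim.

By uniform continuity, there is $H$ with $|C(x,\mu)-C(x',\mu)|\le\tau+H|x-x'|^2$ for all $x,x',\mu$. Given $(x_i,\mu_i)$, the Hahn--Banach theorem provides a continuous $g_i$ with $\int g_i\,d\mu\le C(x_i,\mu)$ for all $\mu$ and $\int g_i\,d\mu_i>C(x_i,\mu_i)-\tau$. The function
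\[
C_i(x,\mu)=\int g_i\,d\mu-H|x-x_i|^2
\]
is at most $C+\tau$ everywhere and exceeds $C-\tau$ near $(x_i,\mu_i)$. By compactness, finitely many such functions satisfy $|\max_iC_i-C|\le\tau$. For small $t>0$, the function $t\log\sum_ie^{C_i/t}$ is a feature cost within $2\tau$ of $C$. Its optimal plans are $4\tau$-optimal for $C$.
\end{proof}

\section{Examples of Failure}\label{sec-examples}

We first consider the original objective. Its gradient flow can match the target perfectly with a wrong map, whatever the ratio of the learning rates.

\begin{proposition}[Every matching attracts the unmodified flow]
Let $\PP$ and $\QQ$ be uniform on distinct points $x_1,\dots,x_N$ and distinct points $y_1,\dots,y_N$, numbered in any order. Suppose that $\cT$ contains a map $T^\dagger$ with $T^\dagger(x_i,\cdot)\equiv y_i$. Then for a nonempty open set of initial conditions in $\cT\times\cF$, the flow
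\[
\dot T=-\nabla_T\cL_0(f,T),\qquad\dot f=\nabla_f\cL_0(f,T)
\]
satisfies $T_t\to T^\dagger$ in $L^2$.
\end{proposition}

The assumption on $\cT$ holds, for example, if a Mat\'ern kernel in $x$ alone is added to its kernel.

\begin{proof}
Choose a smooth $f^\dagger\in\cF$ such that $\nabla v_{f^\dagger}(y_i)=-\nabla_m\Theta(x_i,y_i)$ and $\nabla^2v_{f^\dagger}=2I$ on small disjoint balls $V_i$ around the points $y_i$. By \eqref{spaces}, on a small ball around $w^\dagger=(T^\dagger,f^\dagger)$ the values $T(x_i,z)$ lie in $V_i$, and $v_f$ is convex on each $V_i$. The vector field is bounded and Lipschitz on this ball, and
\[
\frac{d}{dt}\,\frac12\|w-w^\dagger\|^2\le\cL_0(f,T^\dagger)-\cL_0(f^\dagger,T)=\cL_0(f^\dagger,T^\dagger)-\cL_0(f^\dagger,T)\le-\|T-T^\dagger\|_{L^2}^2 .
\]
The first step uses convexity in $T$ and linearity in $f$. The second uses that $T^\dagger$ has law $\QQ$. The third follows from the convexity of $\Theta$ and the choice of $f^\dagger$. So the ball is invariant, and $t\mapsto\|T_t-T^\dagger\|^2_{L^2}$ is integrable. This function is also Lipschitz, hence it tends to zero.
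\end{proof}

Restoring convexity is not enough either. Without the tilt, the algorithm is stable but may have the wrong limit.

\begin{proposition}[Collapse without the tilt]
Take a $\gamma$-weak quadratic cost, $\PP=\delta_0$, and any $\QQ\ne\delta_0$ which is invariant under $y\mapsto-y$. Suppose that this reflection acts isometrically on $\cF$. If the term $-\eps_nz$ is deleted from Algorithm 1, then $T_n\to0$ in $L^2$ almost surely, from every initialization.
\end{proposition}

\begin{proof}
Without the tilt, the objective \eqref{M} is invariant under $(T,f)\mapsto(-T,f(-\,\cdot))$. Its saddle point over admissible potentials is unique, so $T^\circ=0$. Lemmas \ref{lem-pen} and \ref{lem-drift}, the first two claims of Lemma \ref{lem-ref}, and the proof of \eqref{track} do not use the tilt. Hence $\|T_n\|_\cT\to0$ almost surely.
\end{proof}

\section{Discussion}

\textbf{Potential impact.} Theorem \ref{thm-main} shows that fake solutions do not force one to abandon the strong or weak quadratic cost. A maximin solver can recover an exact optimal plan when the data lie on manifolds, the map is discontinuous, or the plan is stochastic and not unique. The limit also fixes the role of the noise: independent training runs converge to the same function $T^*(x,z)$, and $T^*(x,\cdot)$ is the gradient of a convex function. The tilt is easy to add to an existing NOT implementation whose noise has the dimension of the output.

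\textbf{Limitations.} Our guarantee concerns a modified algorithm and models which are linear in their parameters. It does not cover deep networks with trained hidden layers. The constants depend on the dimension, and the exponents in \eqref{schedule} were chosen to keep the proof short; they are not a practical schedule. The rate controls the marginal, the cost and, under strong convexity, the conditional mean. We prove no rate for $\|T_n-T^*\|_{L^2}$. We report no experiments.

\end{document}
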